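\documentclass[a4paper,10pt,conference]{ieeeconf}

\usepackage{amsfonts,amsmath,amssymb}

\newcommand{\cR}{\mathcal{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\be}{\mathbf{e}}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\adj}{adj}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}

\begin{document}

\title{A Counting Proof of the Tree Condition for\\ Link Failure Detection in Multi-hop Control Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a Multi-hop Control Network (MCN), a plant and its controller exchange data over scheduled relay networks. D'Innocenzo, Di Benedetto and Serra characterized when all link failures of the sensing network can be isolated by residual generators, the actuation network being reliable: the routes from the sensor to the terminating nodes must form a tree. We give a short proof of this theorem by counting failures. The setting is theirs: the plant is SISO, the networks are acyclic with positive weights, and a failure is discarded when it is a sum of distinct other failures. We also derive from one linear relation their theorem that, if both networks can fail and the sampled plant has a nonzero transfer function, no failure can be isolated. The proofs start from the definition of a residual generator and use no geometric control theory.
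\end{abstract}

\section{Introduction}\label{secIntro}

When a control loop is closed over a wireless multi-hop network, the routes followed by the data become part of the dynamics. A broken link removes some routes and so changes the system seen by the controller. It is then natural to ask whether the controller can tell what has failed from the signals that it sends and receives.

A formal model of such Multi-hop Control Networks (MCNs) was given by Alur et al.\ \cite{Alur}, and was extended to weighted multi-path routing in \cite{Stab}. On this model, D'Innocenzo, Di Benedetto and Serra \cite{DDS} posed link failure detection as the Extended Fundamental Problem in Residual Generation (EFPRG) of Massoumnia, Verghese and Willsky \cite{MVW}. Their main result \cite[Theorems 6 and 7]{DDS} concerns failures between the sensor and the controller. It states that the EFPRG is solvable for all of them exactly when the failure subspaces are independent, and that this happens exactly when the routes form a tree. It is complemented by a negative result \cite[Theorem 9]{DDS}: if the links between the controller and the actuator can also fail, the EFPRG is solvable for no failure.

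The proofs in \cite{DDS} rest on the geometric solvability criterion of \cite{MVW}, evaluated through the recursions for $(C,A)$-invariant and unobservability subspaces. The tree condition further requires a factorization of path weights at a node where routes merge, followed by a case distinction. The negative result requires locating the step at which the first recursion stops, in a matrix with infinitely many columns built from the Markov parameters of the plant.

Stabilization and detection are treated together in the journal paper \cite{Journal}. We have not had access to its full text, and our comparisons refer to \cite{DDS}. For node failures and MIMO plants, \cite{MIMO} obtains conditions for generic solvability from the theory of structured systems, in terms of vertex-disjoint paths. Link failures in networks of LTI agents are studied in \cite{RP}. These two papers use other failure models, and we know of no other proof of the tree condition.

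In this paper we prove the results of \cite{DDS} directly, for arbitrary positive weights and arbitrary scheduling. The tree condition comes from a count. Each terminating node contributes a failure that affects that node alone, and these failures already use up all the available dimensions. Every other failure must be a sum of them, so no link can carry only a part of the data that reach a terminating node. The negative result follows from one linear relation among transfer functions. The conventions that \cite{DDS} leaves implicit, on unused links and on sums of failures, are stated below; the tree condition is false without them.

The counting argument is our contribution. The model and the statements are those of \cite{DDS}, and the system-theoretic ingredients are classical. Our residuals are parity relations in the sense of Chow and Willsky \cite{CW}, one for each output as in Clark's dedicated observer scheme \cite{Clark}. That a linear dependence among fault transfer functions prevents isolation is the easy half of the standard rank conditions, see \cite{MVW} and \cite[Theorems 3 and 4]{Varga}. We verify the little that we need of these facts.

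\section{Modeling of MCNs}\label{secModel}

We recall the model of \cite{DDS}, in its version with $n_S\ge1$ terminating nodes.

\begin{definition}\label{defMCN}
A MCN $N=(\cP,G_\cR,\eta_\cR,G_\cO,\eta_\cO,\Delta)$ has the following components.
\begin{itemize}
\item $\cP$ is a continuous-time SISO LTI plant.
\item The controllability graph $G_\cR$ and the observability graph $G_\cO$ are finite acyclic directed graphs, with link sets $E_\cR$, $E_\cO$ and a positive weight on each link. The first contains the controller $v_c$ and the actuator $v_u$. The second contains the sensor $v_y$ and the terminating nodes $v_1,\dots,v_{n_S}$, which are read by the controller and forward no data.
\item The schedulings $\eta_\cR$, $\eta_\cO$ list the links that transmit in each of the $\Pi$ slots of a periodically repeated frame. A slot lasts $\Delta$ and a frame lasts $T=\Pi\Delta$.
\end{itemize}
\end{definition}

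The scheduled links form the subgraphs $G_\cR(\eta_\cR)$ and $G_\cO(\eta_\cO)$. A \emph{route} is a path from $v_c$ to $v_u$ in the former, or from $v_y$ to some $v_i$ in the latter. We assume that $v_u$ and each $v_i$ are reached by a route, and that every scheduled link lies on a route. A link on no route has no effect on the dynamics, so it has to be disregarded in any condition on the topology.

The weight of a route is the product of the weights of its links. The route delivers its input, multiplied by this weight, after a positive number of frames that depends on the scheduling \cite[Proposition 1]{Stab}. Let $\gamma_\cR(d)$ and $\gamma_i(d)$ be the total weights of the routes with delay $d$ that end at $v_u$ and at $v_i$, and let $D_\cR$, $D_\cO$ be the largest delays in the two graphs. Let $(A_\cP,B_\cP,C_\cP)$ be the plant sampled with period $T$, and $P_T(z)$ its transfer function. With time counted in frames, the dynamics of $N$ are
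\begin{equation}\label{eqCascade}
\begin{aligned}
\tilde u(k+1)&=\textstyle\sum_{d=1}^{D_\cR}\gamma_\cR(d)\,u(k+1-d),\\
x_\cP(k+1)&=A_\cP x_\cP(k)+B_\cP\tilde u(k),\\
\tilde y(k)&=C_\cP x_\cP(k),\\
y_i(k+1)&=\textstyle\sum_{d=1}^{D_\cO}\gamma_i(d)\,\tilde y(k+1-d).
\end{aligned}
\end{equation}
The controller knows $u$ and $y=(y_1,\dots,y_{n_S})^\top$. The realization $(A,B,C)$ used in \cite{DDS} has a state $x\in\mathbb R^n$ made of $y$, $x_\cP$, $\tilde u$, and the past values of $\tilde y$ and $u$ that appear in \eqref{eqCascade}.

Let $\be_0\in\mathbb R^n$ be the coordinate vector of $\tilde u$, and $\be_i$ that of $y_i$. Let $\epsilon_1,\dots,\epsilon_{n_S}$ be the standard basis of $\mathbb R^{n_S}$, and put
\[
H(z)=C(zI-A)^{-1},\qquad G_i(z)=\textstyle\sum_d\gamma_i(d)z^{-d}\neq0 .
\]
A signal added to the update of $y_i$ in \eqref{eqCascade} shows up one frame later in $y_i$, and nowhere else. A signal added to the update of $\tilde u$ is delayed by one frame and then passes through $P_T$ and each $G_i$. Hence
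\begin{align}
H\be_i&=z^{-1}\epsilon_i,\qquad i=1,\dots,n_S,\label{eqSensor}\\
H\be_0&=\textstyle\sum_{i=1}^{n_S}P_T\,G_i\,H\be_i .\label{eqRelation}
\end{align}
No other property of the dynamics will be used.

\section{Fault Detection on MCNs}\label{secFault}

For $f\subseteq E_\cO$, let $\delta_f$ be the $n_S\times D_\cO$ matrix whose entry $(i,d)$ is the total weight of the routes to $v_i$ that have delay $d$ and use a link of $f$. This is what $\gamma_i(d)$ loses when the links of $f$ fail. For $f\subseteq E_\cR$, the $1\times D_\cR$ matrix $\delta_f$ is defined in the same way. Following \cite{DDS}, sets of links that cause the same perturbation are identified, and perturbations that are sums of others are discarded.

\begin{definition}\label{defPhi}
Let $\Omega$ be the set of nonzero matrices $\delta_f$ with $f\subseteq E_\cO$. An element of $\Omega$ is \emph{reducible} if it is a sum of two or more pairwise distinct elements of $\Omega$. The set of irreducible elements is $\Phi_\cO$. The set $\Phi_\cR$ is obtained in the same way from $E_\cR$.
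\end{definition}

As in \cite{DDS}, a single-hop graph is a single link that does not fail. The \emph{faulty set} $\Phi$ is $\Phi_\cR$, $\Phi_\cO$ or their disjoint union, according to whether $G_\cR$, $G_\cO$ or both are multi-hop. We leave out of $\Phi$ the class of the empty failure, whose signature is zero and for which there is nothing to detect.\footnote{In \cite{DDS} the perturbations are written as signals $L_fm_f$. For the protocols described there $m_f$ does not depend on $f$, and comparing the perturbations as maps of this signal amounts to comparing the matrices $\delta_f$. Distinctness of the summands is discussed after Theorem~\ref{thTree}.}

The signature map of a failure $\varphi$ is $L_\varphi=-\be_0\varphi$ if $\varphi\in\Phi_\cR$, and $L_\varphi=-[\be_1\ \cdots\ \be_{n_S}]\,\varphi$ if $\varphi\in\Phi_\cO$. The faulty MCN is
\begin{equation}\label{eqFaulty}
\begin{aligned}
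x(k+1)&=Ax(k)+Bu(k)+\textstyle\sum_{\varphi\in\Phi}L_\varphi m_\varphi(k),\\
y(k)&=Cx(k),
\end{aligned}
\end{equation}
where the signals $m_\varphi$ are arbitrary and unknown. We write $\cL_\varphi\neq0$ for the image of $L_\varphi$, and set
\[
\bar\cL_\varphi=\sum_{\varphi'\neq\varphi}\cL_{\varphi'},\quad
\cL_\Phi=\sum_{\varphi\in\Phi}\cL_\varphi,\quad
n_\Phi=\sum_{\varphi\in\Phi}\dim\cL_\varphi .
\]

\begin{definition}[\cite{MVW}]\label{defEFPRG}
The EFPRG is solvable for $\varphi\in\Phi$ if there is a causal finite-dimensional LTI filter $r=Q(z)y+R(z)u$ such that:
\begin{itemize}
\item[(R1)] $QHB+R=0$, and the effect of the initial conditions on $r$ decays, at a rate that can be assigned arbitrarily;
\item[(R2)] $QH\ell=0$ for every $\ell\in\bar\cL_\varphi$;
\item[(R3)] $QH\ell\neq0$ for every nonzero $\ell\in\cL_\varphi$.
\end{itemize}
\end{definition}

Thus $r$ ignores the input and the other failures, and (R3) is input observability of the map from the failure $\varphi$ to $r$. Conditions (R2) and (R3) can hold together only if
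\begin{equation}\label{eqNecessary}
\cL_\varphi\cap\bar\cL_\varphi=0 .
\end{equation}

One family of filters serves for all the positive results. With $\chi(z)=\det(zI-A)$ and $Q_i=z^{-n}\chi\,\epsilon_i^\top$, let
\begin{equation}\label{eqParity}
r_i=Q_i\,y-Q_iHB\,u,\qquad i=1,\dots,n_S .
\end{equation}
Since $\chi H=C\adj(zI-A)$, both $Q_i$ and $Q_iHB$ are polynomials in $z^{-1}$ of degree at most $n$. So \eqref{eqParity} is a moving average with a memory of $n$ frames. The initial state contributes $zQ_iHx(0)$ to $r_i$, which is a polynomial in $z^{-1}$ of degree less than $n$. Thus (R1) holds, with all transients vanishing after $n$ frames. Moreover, by \eqref{eqSensor}, for $1\le j\le n_S$,
\begin{equation}\label{eqDiagonal}
Q_iH\be_j\neq0\iff j=i .
\end{equation}

We now take the three configurations in the order of \cite{DDS}. The main result is in the second one.

\subsection{$G_\cR$ multi-hop and $G_\cO$ single-hop}

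This case, \cite[Theorem 4]{DDS}, is immediate and is included for completeness.

\begin{theorem}\label{thActuation}
Suppose that $\Phi=\Phi_\cR$ and $P_T\neq0$. The EFPRG is solvable for every $\varphi\in\Phi$ if and only if $|\Phi|\le1$.
\end{theorem}

\begin{proof}
Every $\cL_\varphi$ equals $\spn(\be_0)$.

(\textbf{sufficiency}) By \eqref{eqRelation} and \eqref{eqDiagonal}, $Q_1H\be_0\neq0$. So $r_1$ solves the problem when there is only one failure.

(\textbf{necessity}) Two failures violate \eqref{eqNecessary}.
\end{proof}

\subsection{$G_\cR$ single-hop and $G_\cO$ multi-hop}

Let $\Omega_i$ be the set of matrices in $\Omega$ that vanish outside row $i$. The sets $\Omega_1,\dots,\Omega_{n_S}$ are disjoint. They are nonempty, because the links entering $v_i$ meet exactly the routes that end at $v_i$. Their joint failure gives the matrix $\Gamma_i\in\Omega_i$ whose row $i$ is $\gamma_i=(\gamma_i(1),\dots,\gamma_i(D_\cO))$.

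\begin{lemma}\label{lemLight}
(i) Every element of $\Omega$ is a sum of elements of $\Phi_\cO$, possibly repeated. (ii) At least $\min\{2,|\Omega_i|\}$ elements of $\Omega_i$ belong to $\Phi_\cO$.
\end{lemma}

\begin{proof}
List the finite set $\Omega$ by nondecreasing sum of entries. Its elements are nonnegative and nonzero, so the summands of a reducible element come earlier in the list, and (i) follows by induction. The summands of a reducible element of $\Omega_i$ also lie in $\Omega_i$, and there are at least two of them. Hence neither the first nor the second element of $\Omega_i$ can be reducible, which gives (ii).
\end{proof}

The next theorem contains \cite[Theorems 6 and 7]{DDS}. It needs no assumption on the plant.

\begin{theorem}\label{thTree}
Suppose that $\Phi=\Phi_\cO$. The following are equivalent:
\begin{itemize}
\item[(a)] the EFPRG is solvable for every $\varphi\in\Phi$;
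\item[(b)] $\dim\cL_\Phi=n_\Phi$;
\item[(c)] $G_\cO(\eta_\cO)$ is a tree with root $v_y$ and leaves $v_1,\dots,v_{n_S}$.
\end{itemize}
\end{theorem}

\begin{proof}
(\textbf{a $\Rightarrow$ b}) By \eqref{eqNecessary}, the sum of the $\cL_\varphi$ is direct.

(\textbf{b $\Rightarrow$ c}) We have $\cL_\Phi\subseteq\spn(\be_1,\dots,\be_{n_S})$, so (b) and Lemma~\ref{lemLight}(ii) give
\begin{equation}\label{eqCount}
n_S\ \ge\ n_\Phi\ \ge\ |\Phi|\ \ge\ \sum_{i=1}^{n_S}\min\{2,|\Omega_i|\}\ \ge\ n_S .
\end{equation}
Equality holds throughout. Therefore $\Omega_i=\{\Gamma_i\}$ for each $i$, and $\Phi=\{\Gamma_1,\dots,\Gamma_{n_S}\}$. By Lemma~\ref{lemLight}(i), row $i$ of every $\delta_f$ is an integer multiple of $\gamma_i$.

If two routes ended at $v_i$, some link $e$ would lie on one and not on the other. The sum of row $i$ of $\delta_{\{e\}}$ would then be strictly between $0$ and the sum of $\gamma_i$, which is impossible. So each $v_i$ has exactly one route. Every node lies on a route, and two paths from $v_y$ to the same node would extend to two routes with the same end. Thus $G_\cO(\eta_\cO)$ is a tree rooted at $v_y$. Its leaves are the ends of the routes, namely $v_1,\dots,v_{n_S}$.

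(\textbf{c $\Rightarrow$ a}) In a tree, $\delta_f$ is the sum of the $\Gamma_i$ over those $i$ whose unique route meets $f$. Hence $\Phi=\{\Gamma_1,\dots,\Gamma_{n_S}\}$, with $\cL_{\Gamma_i}=\spn(\be_i)$. By \eqref{eqDiagonal}, $r_i$ solves the EFPRG for $\Gamma_i$.
\end{proof}

The count \eqref{eqCount} also shows that solvability forces $n_\Phi=n_S$ and $\cL_\Phi=\spn(\be_1,\dots,\be_{n_S})=(\ker C)^\perp$. This gives \cite[Theorem 5 and Corollary 8]{DDS}.

We add two comments on Definition~\ref{defPhi}, which are not needed for the proof. First, \cite{DDS} does not say explicitly that the summands are distinct, but its theorem requires this. Take a graph made of two routes to a single terminating node, with no common link, both of weight $1$ and delay $1$. Then $\Omega=\{1,2\}$. If $2=1+1$ counted as a reduction, we would have $\Phi=\{1\}$, and (a) and (b) would hold for a graph that is not a tree. The last step of the proof of \cite[Theorem 7]{DDS} keeps precisely such a doubled perturbation in $\Phi$, as we do.

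Second, the proof in \cite{DDS} shows that two links entering the same node have intersecting failure subspaces. To contradict (b) in this way one must also know that these failures belong to $\Phi$, which is not automatic. For instance, let two routes of weights $1$ and $2$ merge and then enter $v_1$ through a link $e$, and let a third route enter $v_1$ directly from $v_y$, all with delay $1$. Then $\delta_{\{e\}}=1+2$ is reducible. This issue does not arise in \eqref{eqCount}, which counts only irreducible failures.

\subsection{$G_\cR$ and $G_\cO$ multi-hop}

The last theorem is \cite[Theorem 9]{DDS}. We prove it for all failures at once, and without first reducing to the case of a tree.

\begin{theorem}\label{thBoth}
Suppose that $\Phi$ is the disjoint union of $\Phi_\cR$ and $\Phi_\cO$, and that $P_T\neq0$. Then the EFPRG is solvable for no $\varphi\in\Phi$.
\end{theorem}

\begin{proof}
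Each of the lines $\spn(\be_i)$, $0\le i\le n_S$, is the subspace of a failure in $\Phi$. For $i\ge1$ this follows from Lemma~\ref{lemLight}(ii). For $i=0$, take a nonzero $\delta_f$ with $f\subseteq E_\cR$ and the least sum of entries.

Let $Q$ satisfy (R2) for $\varphi$. At most one of these $n_S+1$ failures is $\varphi$, so at most one of $QH\be_0,\dots,QH\be_{n_S}$ is nonzero. By \eqref{eqRelation}, these vectors satisfy a linear relation over $\mathbb R(z)$ in which every coefficient is nonzero. Hence they all vanish. Then $Q=0$ by \eqref{eqSensor}, and (R3) fails.
\end{proof}

The proof in \cite{DDS} uses controllability and observability of $(A_\cP,B_\cP,C_\cP)$, which imply $P_T\neq0$. This weaker hypothesis cannot be dropped. If $P_T=0$ and $G_\cO(\eta_\cO)$ is a tree, then $H\be_0=0$ and $r_i$ still solves the EFPRG for $\Gamma_i$.

\end{document}
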